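\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\DEV}{\mathit{DEV}}
\newcommand{\Top}{\mathrm{Top}}

\begin{document}

\title{The size of robust counterparts under multi-band uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
B\"using and D'Andreagiovanni showed that a Linear Program with $N$ uncertain coefficients and $K$ deviation bands has a linear robust counterpart with about $KN$ additional constraints. However, the factor $K$ makes a fine resolution expensive. In this paper, we ask whether it can be avoided. We first show that, for every multi-band set and every $\varepsilon\in(0,1]$, there is a linear counterpart of additional size $O(N/\varepsilon^3)$ that admits only robust solutions and overestimates the worst deviation, measured from the lowest band in use, by a factor of at most $1+\varepsilon$. For fixed $\varepsilon$, any number of bands thus costs the same order of size as a single band. Then we prove that the tolerance is necessary: for every odd $K\ge 3$ there are programs whose exact counterparts all need $KN/9$ inequalities, and second-order cone or semidefinite constraints save at most a constant factor. Finally, we show that a polynomial dependence on $1/\varepsilon$ cannot be avoided.
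\end{abstract}

\section{Introduction}

The coefficients of an optimization model are often only estimates. Robust Optimization (RO) deals with this by asking for solutions that stay feasible for all the coefficient values in an uncertainty set. The usefulness of such a set depends largely on the size of the resulting \emph{robust counterpart}. In the model of Bertsimas and Sim \cite{BS}, each coefficient has one deviation band, and a Linear Program (LP) with $N$ uncertain coefficients grows by $O(N)$ variables and constraints.

One band says little about the distribution of the deviations. Building on the histogram models of Bienstock \cite{Bi}, B\"using and D'Andreagiovanni \cite{BD1} split it into $K$ bands and bounded the number of coefficients falling in each of them. Their main theorem gives an exact linear counterpart with $K$ constraints per uncertain coefficient. A later version \cite{BD2} has fewer variables but keeps the $KN$ constraints, and this is the size found in applications such as \cite{DKP}. We know of no better bound for general multi-band sets, exact or approximate, and of no matching lower bound.

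More is known when all the coefficients of a constraint have the same bands up to scaling. The worst deviation of a constraint with $n$ coefficients is then an ordered weighted sum. Sorting networks describe it exactly with $O(n\log n)$ inequalities \cite{Go,KP}, and rounding the ranks geometrically, as in Chakrabarty and Swamy \cite{CS}, approximates it by $O(\varepsilon^{-1}\log n)$ sums of largest entries. For a general multi-band set, the worst deviation is the value of an assignment problem and is not found by sorting.

\subsubsection*{Contributions and Outline.}
We consider arbitrary multi-band sets. The main contributions are:
\begin{enumerate}
\item a safe $(1+\varepsilon)$-approximate counterpart of additional size $O(N/\varepsilon^3)$, with no dependence on $K$ and no logarithmic factor;
\item a lower bound of $KN/9$ for exact counterparts, which shows that the bound $O(KN)$ of \cite{BD1} is best possible in terms of $K$ and $N$, even among conic formulations;
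\item a lower bound showing that the size of approximate counterparts must grow polynomially in $1/\varepsilon$.
\end{enumerate}
In Section~\ref{sec:upper}, we construct the linear-size counterpart. We then prove the two lower bounds in Section~\ref{sec:lower}. In Section~\ref{sec:end}, we discuss the limits of these results.

\subsection{Model and Notation}

We consider the Linear Program
\[
\max\Big\{\sum_{j\in J}c_jx_j:\ \sum_{j\in J}a_{ij}x_j\le b_i\ \ (i\in I),\ \ x\ge0\Big\}. \tag{LPP}
\]
The coefficients have nominal values $\bar a_{ij}$. In constraint $i$, those with $j\in J_i\subseteq J$ are uncertain, and $N=\sum_i|J_i|$. The results of \cite{BD1,BD2} are stated for $J_i=J$ and apply unchanged to each $J_i$.

We describe the uncertainty of one constraint, dropping the index $i$ and writing $J_i=\{1,\dots,n\}$. There are $K$ bands, indexed by consecutive integers that include $0$. The largest deviation of coefficient $j$ in band $k$ is $d_j^k$. It increases strictly with $k$, and $d_j^0=0$. Band $k$ has integer bounds $0\le l_k\le u_k\le n$, with $u_0=n$ and $\sum_kl_k\le n$. An assignment $\sigma$ of the coefficients to the bands is \emph{feasible} if $l_k\le|\sigma^{-1}(k)|\le u_k$ for all $k$. For $x\ge0$, let
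\[
\sigma(x)=\sum_{j=1}^n d_j^{\sigma(j)}x_j,\qquad \DEV(x)=\max\{\sigma(x):\sigma\text{ feasible}\}.
\]
A vector $x\ge0$ is \emph{robust} if $\bar a_i'x+\DEV_i(x)\le b_i$ for all $i\in I$.

By \cite[Lemma~1]{BD2}, there are integers $\theta_k\in[l_k,u_k]$ with sum $n$ such that, for every $x\ge 0$, the maximum is attained with exactly $\theta_k$ coefficients in band $k$. They are obtained by giving $l_k$ places to each band and handing out the remaining places from the highest band downwards. List the bands as $k(1)\ge\dots\ge k(n)$, with band $k$ repeated $\theta_k$ times, and put
\[
\underline d_j=d_j^{k(n)},\qquad \delta_j(r)=d_j^{k(r)}-\underline d_j .
\]
Then $\delta_j(1)\ge\dots\ge\delta_j(n)=0$ and
\[
\DEV(x)=\underline d'x+D(x),\qquad D(x)=\max_{\pi}\sum_{j=1}^n\delta_j(\pi(j))\,x_j ,
\]
where $\pi$ ranges over the permutations of $\{1,\dots,n\}$. We set $\underline d_{ij}=0$ for $j\notin J_i$. Only $D$ will be approximated. If no negative deviation is enforced, that is, if $l_k=0$ for $k<0$, then $\underline d\ge0$ and $D(x)\le\DEV(x)$.

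The \emph{size} of a linear system is its total number of variables, constraints and nonzero coefficients. We write $y_+=\max\{y,0\}$, and $[\,\cdot\,]$ for the indicator of a condition.

\section{A Robust LP Counterpart of Linear Size}\label{sec:upper}

Fix $\varepsilon\in(0,1]$ and a constraint with $n\ge2$ (for $n=1$ we have $D=0$). Put
\[
B=\lceil16/\varepsilon\rceil,\qquad \eta=1/B,\qquad \alpha=1+\eta ,
\]
so that $\alpha^B\ge2$ and $\alpha^8\le e^{\varepsilon/2}\le1+\varepsilon$.

We first replace the bands by $O(B\log n)$ \emph{levels}. Next we show that, on a short interval of levels, the coefficients can be given few different shapes, and that short intervals can be treated independently. Finally, we replace all the variables of one shape by a short summary. These steps draw on geometric rounding of ranks \cite{CS}, the ``Four Russians'' method \cite{ADKF}, the shifting technique \cite{HM} and merge-and-reduce summaries \cite{MP}, respectively.

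\medskip\noindent\textbf{Levels.}
Let $L$ be the least integer with $\alpha^L\ge n$, so that $L\le\lceil B\log_2n\rceil$. The levels are $0,\dots,L-1$. Level $h$ stands for the interval $E_h$, where $E_0=(0,1]$ and $E_h=(\alpha^{h-1},\alpha^h]$ for $h\ge1$. We denote its length by $\kappa_h$, so that $\kappa_0+\dots+\kappa_h=\alpha^h$. Given a family $g$ of non-increasing functions $g_j:\{0,\dots,L\}\to\mathbb R_+$ with $g_j(L)=0$, define
\begin{equation}\label{eq:H}
H_g(x)=\min_{w,z\ge0}\Big\{\sum_{h<L}\kappa_hw_h+\sum_jz_j:\ w_h+z_j\ge g_j(h)x_j\ \ \forall j,\ h<L\Big\}.
\end{equation}
Replacing $w_h$ by $\min_{s\le h}w_s$ preserves feasibility, so an optimal $w$ can be taken non-increasing. With $w_L=0$ and $v_h=w_h-w_{h+1}\ge0$, we then have
\begin{equation}\label{eq:abel}
\sum_{h<L}\kappa_hw_h=\sum_{h<L}\alpha^hv_h .
\end{equation}
Let $f_j(h)=\delta_j(\lceil\alpha^h\rceil)$ for $h<L$, and $f_j(L)=0$.

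\begin{proposition}\label{p:levels}
For all $x\ge0$, $H_f(x)\le D(x)\le\alpha H_f(x)$.
\end{proposition}
\begin{proof}
By duality for bipartite matching, $D(x)$ is the minimum of $\sum_rp_r+\sum_jz_j$ over all $p,z\ge0$ with $p_r+z_j\ge\delta_j(r)x_j$. As above, we take an optimal solution with $p$ non-increasing. Then $w_h=p_{\lceil\alpha^h\rceil}$ and $z$ are feasible for $H_f(x)$, and $\kappa_hw_h\le\int_{E_h}p_{\lceil s\rceil}\,ds$. The intervals $E_h$ are disjoint subsets of $(0,n]$, which gives the first inequality.

Conversely, let $(w,z)$ be optimal for $H_f(x)$, with $w$ non-increasing. Put $h(r)=\lfloor\log_\alpha r\rfloor\le L$ and $p_r=w_{h(r)}$. Since $\delta_j(r)\le f_j(h(r))$, the pair $(p,z)$ is feasible for $D(x)$. At most $\alpha^{h+1}$ indices $r$ have $h(r)\le h$, so $\sum_rp_r\le\sum_h\alpha^{h+1}v_h$. The second inequality follows from (\ref{eq:abel}). \qed
\end{proof}

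\noindent
This already gives a system of size $O(nB\log n)$, whatever the number of bands. The remaining steps remove the logarithm.

\medskip\noindent\textbf{Shapes.}
In the next two propositions, $T$ is any integer with $T\ge B^2$.

\begin{proposition}\label{p:shapes}
There is a family $g$ with $H_f\le H_g\le\alpha^3H_f$ that has the following property. On any interval of at most $2T$ levels, the functions $g_j\not\equiv0$ are positive and fall into at most $2^{7T}$ classes of mutually proportional functions.
\end{proposition}
\begin{proof}
If $f_j\equiv0$, let $g_j\equiv0$. Otherwise, for $h<L$, put
\[
e_j(h)=\max_{s\le h}\alpha^{-2(h-s)}f_j(s)>0,
\]
and let $g_j(h)$ be the least integer power of $\alpha$ that is at least $\max\{f_j(h),\eta e_j(h)\}$. Let $g_j(L)=0$. We have $e_j\ge f_j$ and $e_j(h+1)=\max\{\alpha^{-2}e_j(h),f_j(h+1)\}$, so $e_j$ and $g_j$ are non-increasing.

For $s\le h<L$,
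\[
g_j(h)\ge\eta e_j(h)\ge\eta\alpha^{-2(h-s)}e_j(s)\ge\eta\alpha^{-2(h-s)-1}g_j(s).
\]
Moreover, $\alpha^T\ge2^B\ge1/\eta$. Hence, on an interval of at most $2T$ levels that starts at $s$, the integers $\log_\alpha(g_j(s)/g_j(h))$ form a non-decreasing sequence in $\{0,\dots,5T\}$. There are at most $\binom{7T}{2T}\le2^{7T}$ such sequences.

Since $g\ge f$, we have $H_g\ge H_f$. For the other bound, let $(w,z)$ be optimal for $H_f(x)$, with $w$ non-increasing, and put
\[
\tilde w_h=\sum_{r<L}v_r\min\{1,\alpha^{-2(h-r)}\}.
\]
For $s\le h$ we have $\alpha^{-2(h-s)}w_s\le\tilde w_h$, because $w_s=\sum_{r\ge s}v_r$. Thus $e_j(h)x_j\le\tilde w_h+z_j$. Furthermore,
\[
\sum_{h<L}\kappa_h\min\{1,\alpha^{-2(h-r)}\}\le\alpha^r+\sum_{s\ge1}\eta\alpha^{r+s-1}\alpha^{-2s}=\alpha^r+\alpha^{r-1},
\]
so $\sum_h\kappa_h\tilde w_h\le2\sum_h\kappa_hw_h$ by (\ref{eq:abel}). As $g_j\le\alpha(f_j+\eta e_j)$, the pair $\big(\alpha(w+\eta\tilde w),\,\alpha(1+\eta)z\big)$ is feasible for $H_g(x)$. Its value is at most $\alpha(1+2\eta)H_f(x)\le\alpha^3H_f(x)$. \qed
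\end{proof}

\noindent\textbf{Windows.}
For each residue modulo $T$, cut the sequence $0,\dots,L-1$ just before every positive level with that residue. This gives $T$ partitions of the levels into intervals of at most $T$ levels, which we call \emph{windows}. Let $\mathcal W$ be the multiset of all the $L+T-1$ windows. For $W=\{a,\dots,a^+-1\}$, put $\kappa^W_a=\alpha^a$ and $\kappa_h^W=\kappa_h$ for $h>a$, and define
\[
H_W(x)=\min_{w,z\ge0}\Big\{\sum_{h\in W}\kappa^W_hw_h+\sum_jz_j:\ w_h+z_j\ge\big(g_j(h)-g_j(a^+)\big)x_j\ \ \forall j,\ h\in W\Big\}.
\]

\begin{proposition}\label{p:windows}
For all $x\ge0$, $H_g(x)\le\frac1T\sum_{W\in\mathcal W}H_W(x)\le\alpha H_g(x)$.
\end{proposition}
\begin{proof}
Consider one partition $W_1,\dots,W_s$, with first levels $0=a_1<\dots<a_s$, and let $a_{s+1}=L$. Given optimal solutions $(w^r,z^r)$ for the windows $W_r$, put
\[
z_j=\sum_{r}z_j^r,\qquad w_h=w^r_h+\sum_{r'>r}w^{r'}_{a_{r'}}\quad(h\in W_r).
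\]
Adding the constraint of $W_r$ at level $h$ to the constraints of the later windows at their first levels gives $w_h+z_j\ge g_j(h)x_j$. In $\sum_h\kappa_hw_h$, the variable $w^r_{a_r}$ has coefficient $\kappa_0+\dots+\kappa_{a_r}=\alpha^{a_r}$. Hence $H_g(x)\le\sum_rH_{W_r}(x)$, and averaging over the partitions gives the first inequality.

Now let $(w,z)$ be optimal for $H_g(x)$. In window $W_r$, use the restriction of $w$ together with
\[
z_j^r=\min\{z_j,\,g_j(a_r)x_j\}-\min\{z_j,\,g_j(a_{r+1})x_j\}\ \ge0 .
\]
This is feasible: for $h\in W_r$, the first minimum is at least $g_j(h)x_j-w_h$, and the second is at most $g_j(a_{r+1})x_j$. The sum $\sum_rz_j^r$ telescopes and is at most $z_j$. Since $\alpha^a-\kappa_a=B\kappa_a$ for $a\ge1$, we obtain
\[
\sum_rH_{W_r}(x)\le H_g(x)+B\sum_{r\ge2}\kappa_{a_r}w_{a_r}.
\]
Each positive level starts a window in exactly one partition. So the average of the last term over the $T$ partitions is at most $(B/T)H_g(x)\le\eta H_g(x)$. \qed
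\end{proof}

\noindent\textbf{Summaries.}
A \emph{list} $Y$ is a finite family of values $y_p\ge0$ with positive integer weights $\omega_p$. For $\rho\ge0$, let
\begin{align}
\Top_\rho(Y)&=\max\Big\{\sum_p\lambda_py_p:\ 0\le\lambda_p\le\omega_p,\ \sum_p\lambda_p\le\rho\Big\}\nonumber\\
&=\min_{\tau\ge0}\Big\{\rho\tau+\sum_p\omega_p(y_p-\tau)_+\Big\},\label{eq:top}
\end{align}
where the equality is LP duality (cf.\ \cite{OT}). As a function of $\rho$, this is concave, non-decreasing, and affine between consecutive integers.

We write $Y\preceq Y'$ if $\Top_\rho(Y)\le\Top_\rho(Y')$ for all $\rho$. For $\tau\ge0$, we have $\sum_p\omega_p(y_p-\tau)_+=\max_{\rho\ge0}\{\Top_\rho(Y)-\rho\tau\}$. Together with (\ref{eq:top}), this shows that $Y\preceq Y'$ holds if and only if
\begin{equation}\label{eq:phi}
\sum_p\omega_p\varphi(y_p)\le\sum_p\omega'_p\varphi(y'_p)
\end{equation}
for all the functions $\varphi(y)=(y-\tau)_+$ with $\tau\ge0$. By taking non-negative combinations, (\ref{eq:phi}) then holds for every convex, non-decreasing, piecewise linear $\varphi$ on $\mathbb R_+$ with $\varphi(0)=0$. It also follows that $\preceq$ is preserved under concatenation of lists. We write $\beta Y$ for the list with all values multiplied by $\beta$.

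\begin{proposition}\label{p:summary}
Let $X$ be a list of $s$ non-negative variables with unit weights. There is a linear system of size $O(s\log B)$, which contains a list $Y$ of $O(B\log^3(2s))$ variables with fixed weights, such that:
\begin{enumerate}
\item every solution satisfies $X\preceq Y$;
\item every $X\ge0$ extends to a solution with $Y\preceq\alpha^3X$.
\end{enumerate}
\end{proposition}
\begin{proof}
We first describe how to \emph{reduce} a list $Z$ of total weight $\bar\omega$ with accuracy $\gamma\in(0,1]$. Let $\rho_0=0$ and
\[
\rho_p=\min\big\{\bar\omega,\ \rho_{p-1}+\max\{1,\lfloor\gamma\rho_{p-1}\rfloor\}\big\},
\]
until $\rho_\ell=\bar\omega$. After $\lceil1/\gamma\rceil$ steps, each step but the last multiplies $\rho_p$ by at least $1+\gamma/2$. Hence $\ell=O(\gamma^{-1}\log(2\bar\omega))$. The reduced list $Z'$ has variables $y_1,\dots,y_\ell\ge0$ with weights $\rho_p-\rho_{p-1}$, subject to
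\begin{equation}\label{eq:reduce}
\sum_{r\le p}(\rho_r-\rho_{r-1})\,y_r\ \ge\ (1+\gamma)\Top_{\rho_p}(Z),\qquad p=1,\dots,\ell .
\end{equation}
By (\ref{eq:top}), this can be written as a linear system of size $O(\ell(\ell+|Z|))$.

Every solution of (\ref{eq:reduce}) has $Z\preceq Z'$. Indeed, $\Top_{\rho_p}(Z')\ge(1+\gamma)\Top_{\rho_p}(Z)$ for all $p$. Let $\rho\in[\rho_{p-1},\rho_p]$. If this interval has length one, then $\Top_\rho(Z)$ is affine on it and $\Top_\rho(Z')$ is concave, which suffices. Otherwise $\rho\le(1+\gamma)\rho_{p-1}$, and concavity gives
\[
\Top_\rho(Z)\le(1+\gamma)\Top_{\rho_{p-1}}(Z)\le\Top_{\rho}(Z').
\]
For $\rho\ge\bar\omega$ both functions are constant. On the other hand, equality in (\ref{eq:reduce}) defines values $y_1\ge\dots\ge y_\ell\ge0$. For these, $\Top_\rho(Z')$ is $1+\gamma$ times the linear interpolant of the concave function $\Top_\rho(Z)$ at the points $\rho_p$. Hence $Z'\preceq(1+\gamma)Z$.

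We now split $X$ into $\lceil s/B^3\rceil$ blocks of at most $B^3$ values. Each block passes through a sorting network with $O(\log B)$ comparators per value, which exists by \cite{AKS}. As in \cite{Go}, a comparator with inputs $y_1,y_2$ and outputs $y_1',y_2'$ is modeled by
\[
y_1'+y_2'=y_1+y_2,\qquad y_1'\ge y_1,\qquad y_1'\ge y_2,\qquad y_2'\ge0,
\]
which implies $(y_1,y_2)\preceq(y_1',y_2')$. We also require the output of the network to be non-increasing. The sorted block is one feasible output. We reduce the output with accuracy $\eta$, imposing equality in (\ref{eq:reduce}). Each new value is then $\alpha$ times an average of consecutive outputs. So this stage has total size $O(s\log B)$.

In round $r=1,2,\dots$, we pair up the current lists, concatenate each pair and reduce it with accuracy $\gamma_r=\eta/(r(r+1))$. An unpaired list is passed on unchanged. After $O(\log(2s))$ rounds one list $Y$ is left, and its length is $O(B\log^3(2s))$. The lists of round $r$ have total weight at most $2^rB^3$ each, and hence length $O(r^3B\log B)$. There are at most $s/(2^{r-1}B^3)$ pairs in this round. All the rounds together therefore have size
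\[
\sum_{r\ge1}\frac{s}{2^{r-1}B^3}\cdot O(r^6B^2\log^2B)=O(s).
\]
No step decreases a list in the order $\preceq$, which proves the first claim. If we sort exactly and take equality in (\ref{eq:reduce}) everywhere, the total loss is a factor of at most $\alpha\prod_r(1+\gamma_r)\le\alpha e^\eta\le\alpha^3$. This proves the second claim. \qed
\end{proof}

\noindent
We can now combine the four propositions.

\begin{theorem}\label{th:upper}
For every multi-band uncertainty set and every $\varepsilon\in(0,1]$, one can extend (LPP) by $O(N/\varepsilon^3)$ variables, constraints and nonzero coefficients to a Linear Program $(RLP_\varepsilon)$ such that:
\begin{enumerate}
\item in every feasible solution of $(RLP_\varepsilon)$, the vector $x$ is robust;
\item every $x\ge0$ with $\bar a_i'x+\DEV_i(x)+\varepsilon D_i(x)\le b_i$ for all $i\in I$ extends to a feasible solution of $(RLP_\varepsilon)$.
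\end{enumerate}
A constraint with $\log_2|J_i|\ge14\lceil16/\varepsilon\rceil^2$ contributes only $O(|J_i|\,\varepsilon^{-1}\log(2/\varepsilon))$ to the size.
\end{theorem}
\begin{proof}
We replace each constraint by $(\bar a+\underline d)'x+t\le b$ with a new variable $t$. It suffices to add a system that forces $t\ge D(x)$ and, for every $x\ge0$, has a solution with $t\le\alpha^8D(x)$. Let $T=\lfloor(\log_2n)/14\rfloor$.

If $T<B^2$, we use the constraints of $H_f(x)$ in (\ref{eq:H}) and require $t$ to be at least $\alpha$ times its objective function. This is correct by Proposition~\ref{p:levels}. The size is $O(nL)=O(nB^3)$.

Now let $T\ge B^2$ and take $g$ from Proposition~\ref{p:shapes}. For $0\le\nu<\lceil L/T\rceil$, let \emph{segment} $\nu$ consist of the levels $h$ with $\nu T\le h<(\nu+2)T$. Let $\mathcal C_\nu$ be the corresponding partition of $\{j:g_j\not\equiv0\}$ into at most $2^{7T}\le\sqrt n$ classes. For each $C\in\mathcal C_\nu$ there is a function $g_C$ with
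\[
g_j(h)=g_j(\nu T)\,g_C(h)\qquad\text{for all }j\in C,
\]
on the segment and also at $h=L$, where $g_C(L)=0$. We apply Proposition~\ref{p:summary} to the list $X_C=(g_j(\nu T)x_j)_{j\in C}$ and obtain a list $Y_C$ with values $y_{Cp}$ and weights $\omega_{Cp}$. Classes of different segments are treated as different objects.

For a window $W=\{a,\dots,a^+-1\}$, put $\mathcal C(W)=\mathcal C_{\lfloor a/T\rfloor}$. Each of $a,\dots,a^+$ lies in segment $\lfloor a/T\rfloor$ or equals $L$. To the systems defining the lists $Y_C$ we add
\begin{align*}
&t\ \ge\ \frac\alpha T\sum_{W\in\mathcal W}\Big(\sum_{h\in W}\kappa_h^Ww_h^W+\sum_{C\in\mathcal C(W)}\sum_p\omega_{Cp}\,z^W_{Cp}\Big),\\
&w_h^W+z^W_{Cp}\ \ge\ \big(g_C(h)-g_C(a^+)\big)\,y_{Cp}\qquad\forall\, W,\ h\in W,\ C\in\mathcal C(W),\ p,\\
&w^W,\ z^W\ \ge\ 0\qquad\forall\, W .
\end{align*}
For fixed $w^W$, the least feasible value of $z^W_{Cp}$ is $\varphi_C(y_{Cp})$, where
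\[
\varphi_C(y)=\max_{h\in W}\Big(\big(g_C(h)-g_C(a^+)\big)y-w_h^W\Big)_+ .
\]
In the same way, the least feasible value of $z_j$ in $H_W(x)$ is $\varphi_C$ evaluated at the entry of $X_C$ that belongs to $j$. The function $\varphi_C$ is convex, non-decreasing and piecewise linear with $\varphi_C(0)=0$, so (\ref{eq:phi}) applies to it.

In every solution we have $X_C\preceq Y_C$, so the term of window $W$ is at least $H_W(x)$. By Propositions~\ref{p:levels}--\ref{p:windows},
\[
t\ge\alpha H_g(x)\ge\alpha H_f(x)\ge D(x).
\]
Conversely, choose $Y_C\preceq\alpha^3X_C$ for all $C$, and choose $w^W$ optimal for $H_W(\alpha^3x)=\alpha^3H_W(x)$. With the least feasible $z^W$, the term of window $W$ is at most $\alpha^3H_W(x)$. So there is a solution with
\[
t\le\alpha^5H_g(x)\le\alpha^8H_f(x)\le\alpha^8D(x).
\]

There are $O(B)$ segments, so the summaries have total size $O(nB\log B)$. Since $B^2\le\log_2n$, the remaining constraints have size
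\[
O\big((L+T)\cdot T\cdot\sqrt n\cdot B\log^3n\big)=O(\sqrt n\log^6n)=O(n).
\]
This proves both size bounds. \qed
\end{proof}

\noindent
Compared with the counterpart of \cite{BD1}, the factor $K$ is replaced by a factor that depends only on $\varepsilon$. The new variables are continuous, so the theorem also holds when some of the $x_j$ are integer. For continuous packing problems, it gives a guarantee on the optimal value.

\begin{corollary}
If $\bar a_{ij}+\underline d_{ij}\ge0$ for all $i,j$, then $x/(1+\varepsilon)$ extends to a feasible solution of $(RLP_\varepsilon)$ for every robust $x$. In particular, if the robust optimum $z^*$ exists, then $(RLP_\varepsilon)$ yields a robust solution of value at least $z^*/(1+\varepsilon)$.
\end{corollary}
\begin{proof}
At $x/(1+\varepsilon)$, the left-hand side in the second claim of Theorem~\ref{th:upper} equals $(\bar a_i+\underline d_i)'x/(1+\varepsilon)+D_i(x)\le\bar a_i'x+\DEV_i(x)\le b_i$. \qed
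\end{proof}

\section{Lower Bounds on the Size of Robust Counterparts}\label{sec:lower}

In this section, we show that the factor $K$ cannot be reduced in an exact counterpart. The argument is a fooling set in a slack matrix \cite{Ya,FKPT}. Matrices with fooling sets quadratic in their rank are known \cite{FHLT}. Here we need one that comes from a multi-band set.

Fix $q\ge1$ and consider one constraint with $3q$ variables and the bands $0,\dots,2q$. All lower bounds are $0$, $u_0=3q$, and $u_h=1$ for $h\ge1$. We call $1,\dots,q$ the \emph{main} variables and $q+h$ the \emph{guard} of band $h\ge1$. Each variable has a set of \emph{preferred} bands:
\[
A_j=\{j\}\cup\{q+1,\dots,2q\}\quad(j\le q),\qquad A_{q+h}=\{0,h\}.
\]
The deviation of variable $e$ in band $h$ is
\[
d_e^h=2h+[e\le q]-[h\notin A_e].
\]
These values increase strictly with $h$, and $d_e^0=0$.

Let $\sigma^0$ assign each main variable $j$ to band $j$, the guard of each band $h>q$ to $h$, and the other guards to $0$. For $1\le j\le q<k\le2q$, obtain $\sigma^{jk}$ from $\sigma^0$ by moving variable $j$ to band $k$, the guard of $k$ to band $0$, and the guard of $j$ to band $j$. All these assignments use only preferred bands and put exactly one variable in each positive band.

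\begin{proposition}\label{p:fool}
Every $\sigma^{jk}$ attains $\DEV(\mathbf 1)$, where $\mathbf 1$ is the all-ones vector. Moreover, there are vectors $x^{jk}>0$ with $0<\DEV(x^{jk})\le72q^3$ and
\begin{equation}\label{eq:slack}
\DEV(x^{jk})-\sigma^{j'k'}(x^{jk})=
\begin{cases}
2(k+1-k')_+&\text{if }j'=j,\\
2(k'-k-1)_+&\text{if }j'\ne j.
\end{cases}
\end{equation}
\end{proposition}
\begin{proof}
Given $x$, suppose that $w\ge0$ with $w_0=0$ and $z$ make all the reduced costs $s(e,h)=z_e+w_h-d_e^hx_e$ non-negative. Then every feasible $\sigma$ satisfies
\[
\sigma(x)\le\sum_ez_e+\sum_hw_h-\sum_es(e,\sigma(e)),
\]
with equality if $\sigma$ fills all the positive bands. If in addition $\sigma^0$ has zero reduced costs, it attains $\DEV(x)$, and $\DEV(x)-\sigma^{j'k'}(x)$ is the total reduced cost of $\sigma^{j'k'}$.

For $x=\mathbf 1$, take $w_h=2h$ and $z_e=[e\le q]$. Then $s(e,h)=[h\notin A_e]$, which proves the first claim.

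Now fix $j,k$. Let $M=8q$, $\psi_j=j-k-1$, and $\psi_h=(h-k-1)_+$ for $h\ne j$. Then $-2q\le\psi_j<0$, and $0\le\psi_h\le h$ for $h\ne j$. Put $w_h=2Mh+2\psi_h\ge0$, and define $x=x^{jk}$ and $z$ by
\begin{align*}
x_j&=M+1,& z_j&=M+1+2(k+1),\\
x_{j'}&=M,& z_{j'}&=M &&(j'\le q,\ j'\ne j),\\
x_{q+r}&=M+\psi_r/r,& z_{q+r}&=0&&(1\le r\le2q).
\end{align*}
Then $0<x_e\le M+1$ for all $e$. The reduced costs are
\begin{align*}
s(j,h)&=2\big(\psi_h-(h-k-1)\big)+[h\notin A_j]\,(M+1),\\
s(j',h)&=2\psi_h+[h\notin A_{j'}]\,M,\\
s(q+r,h)&=2\psi_h-2h\psi_r/r+[h\notin\{0,r\}]\,x_{q+r}.
\end{align*}
The first is non-negative and vanishes at $h=j$. The second vanishes at $h=j'$, and it is non-negative because $\psi_h<0$ only for $h=j\notin A_{j'}$. The third vanishes for $h\in\{0,r\}$. For any other $h$, its three terms are non-negative if $r=j$, and their sum is at least $-4q-4q+M=0$ if $r\ne j$.

So $\sigma^0$ has zero reduced costs, and the total reduced cost of $\sigma^{j'k'}$ is $s(j',k')$. This is (\ref{eq:slack}). Finally, $0<\sigma^0(x)\le(M+1)\sum_{h=1}^{2q}(2h+1)\le72q^3$. \qed
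\end{proof}

\noindent
Take $m$ copies of this constraint on disjoint sets of variables, with nominal coefficients $0$ and right-hand sides $1$. The resulting program has $K=2q+1$ bands and $N=3qm$ uncertain coefficients. Its set of robust solutions is
\[
R_{q,m}=\{x\ge0:\ \DEV_i(x)\le1,\ i=1,\dots,m\}.
\]
A \emph{conic formulation} of $R_{q,m}$ is a set $Q$ of points $(x,y)$ whose projection onto $x$ is $R_{q,m}$, defined by linear equations and by constraints $\Phi_s(x,y)\in C_s$, $s=1,\dots,r$. Here each $\Phi_s$ is affine and each $C_s$ is a closed convex cone.

Following Saunderson \cite{Sa}, we measure a cone by its chains of faces. Its \emph{height} is the largest number of strict inclusions in a chain of non-empty faces. The height is $1$ for $\mathbb R_+$, at most $2$ for a second-order cone, and $d$ for the cone of positive semidefinite $d\times d$ matrices.

\begin{theorem}\label{th:exact}
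If a conic formulation of $R_{q,m}$ uses cones of heights $\ell_1,\dots,\ell_r$, then
\[
\sum_{s=1}^r\ell_s^2\ \ge\ mq^2\ \ge\ KN/9 .
\]
\end{theorem}
\begin{proof}
A \emph{cell} is a triple $\beta=(i,j,k)$ with $1\le i\le m$ and $1\le j\le q<k\le2q$, and its \emph{line} is the pair $(i,j)$. To $\beta$ we associate the valid inequality $\sigma^{jk}(x)\le1$ on copy $i$, and we let $Q_\beta\subseteq Q$ be the set where it is tight. We also choose a point $p^\beta\in Q$ whose $x$-part is $x^{jk}/\DEV(x^{jk})$ on copy $i$ and $\mathbf 1/\DEV(\mathbf 1)$ on the other copies. By Proposition~\ref{p:fool}, $Q_\beta\ne\emptyset$ and $p^\beta\notin Q_\beta$. Moreover, for $\beta'=(i',j',k')$ we have $p^\beta\in Q_{\beta'}$ in each of the following cases:
\begin{enumerate}
\item[(a)] the two cells are on the same line and $k'>k$;
\item[(b)] the two cells are on different lines and $k'\le k$.
\end{enumerate}

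Let $\hat p$ be a relative interior point of $Q_\beta$, and let $F_{s\beta}$ be the smallest face of $C_s$ that contains $\Phi_s(\hat p)$. We claim that a point $p\in Q$ lies in $Q_\beta$ if and only if $\Phi_s(p)\in F_{s\beta}$ for all $s$. If $p\in Q_\beta$, then $\hat p$ is a proper convex combination of $p$ and a point of $Q_\beta$, which gives one direction. For the other, note that $\Phi_s(\hat p)$ lies in the relative interior of $F_{s\beta}$. Hence $\hat p+\lambda(\hat p-p)\in Q$ for small $\lambda>0$. The inequality of $\beta$ is valid at this point and tight at $\hat p$, so it is tight at $p$.

We can therefore charge each cell $\beta$ to an index $s$ with $\Phi_s(p^\beta)\notin F_{s\beta}$. Suppose that $\beta_1,\dots,\beta_t$ are charged to $s$ and that $p^{\beta_u}\in Q_{\beta_v}$ whenever $u<v$. Put
\[
G_v=F_{s\beta_v}\cap\dots\cap F_{s\beta_t}\quad(v\le t),\qquad G_{t+1}=C_s .
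\]
These are nested faces of $C_s$ that contain $0$, and $\Phi_s(p^{\beta_v})\in G_{v+1}\setminus G_v$. Hence $t\le\ell_s$.

By (a), this applies to cells on one line, ordered by increasing $k$. By (b), it applies to cells on pairwise different lines, ordered by non-increasing $k$. So the cells charged to $s$ lie on at most $\ell_s$ lines, with at most $\ell_s$ cells on each. There are $mq^2$ cells, and $KN\le9mq^2$. \qed
\end{proof}

\begin{corollary}
Every exact robust counterpart of this program needs $KN/9$ inequalities if it is linear, $KN/36$ conic constraints if it is a second-order cone program, and matrix inequalities with $KN/9$ entries in total if it is semidefinite.
\end{corollary}

\noindent
For $m=1$ all the coefficients are uncertain, exactly as in \cite{BD1}. A single multi-band constraint on $n$ variables can thus need $n^2/9$ inequalities, so the $O(n\log n)$ formulations of \cite{Go,KP} do not extend to general multi-band sets.

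The same instance limits the dependence on $\varepsilon$ in Theorem~\ref{th:upper}. To show this, we use the cut-and-paste estimate for non-negative factorizations (cf.\ \cite{BP}).

\begin{theorem}\label{th:approx}
Let $0<\varepsilon\le1/(72q^6)$. If a polyhedron defined by $r$ inequalities and any number of equations projects onto a set $P$ with $\frac1{1+\varepsilon}R_{q,1}\subseteq P\subseteq R_{q,1}$, then $r\ge q^2/2-1$.
\end{theorem}
\begin{proof}
Let $\beta,\beta'$ range over the $q^2$ pairs $(j,k)$, and put
\[
S_{\beta\beta'}=(1+\varepsilon)\DEV(x^\beta)-\sigma^{\beta'}(x^\beta).
\]
Up to a positive factor that depends only on $\beta$, this is the slack of the valid inequality $\sigma^{\beta'}(x)\le1$ at the point $x^\beta/((1+\varepsilon)\DEV(x^\beta))\in P$. By Farkas' lemma, the slack of a valid inequality is a non-negative combination of the $r$ given slacks and the constant $1$. Hence
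\[
S_{\beta\beta'}=\sum_{s=0}^rU_s(\beta)V_s(\beta')\qquad\text{with }U,V\ge0 .
\]
We have $\varepsilon\DEV(x^\beta)\le q^{-3}$. By (\ref{eq:slack}), $S_{\beta\beta}\ge2$, and for $\beta\ne\beta'$ one of $S_{\beta\beta'},S_{\beta'\beta}$ is at most $q^{-3}$ while the other is at most $3q$.

Let $G$ be the Gram matrix of the unit vectors $\big(\sqrt{U_s(\beta)V_s(\beta)/S_{\beta\beta}}\,\big)_{s=0}^r$. For $\beta\ne\beta'$, the Cauchy--Schwarz inequality gives
\[
G_{\beta\beta'}^2=\frac{\Big(\sum_s\sqrt{U_s(\beta)V_s(\beta')}\,\sqrt{U_s(\beta')V_s(\beta)}\Big)^2}{S_{\beta\beta}S_{\beta'\beta'}}\le\frac{S_{\beta\beta'}S_{\beta'\beta}}{S_{\beta\beta}S_{\beta'\beta'}}\le\frac1{q^2}.
\]
Thus $\mathrm{tr}\,G=q^2$ and $\mathrm{tr}(G^2)\le2q^2$. It follows that
\[
r+1\ge\mathrm{rank}\,G\ge(\mathrm{tr}\,G)^2/\mathrm{tr}(G^2)\ge q^2/2 ,
\]
as claimed. \qed
\end{proof}

\noindent
With $\varepsilon=1/(72q^6)$ and $N=3q$, this bound is $\Omega(N\varepsilon^{-1/6})$. Hence the factor $\varepsilon^{-3}$ in Theorem~\ref{th:upper} cannot be replaced by $o(\varepsilon^{-1/6})$, and in particular not by a power of $\log(1/\varepsilon)$.

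\section{Conclusions and Future Work}\label{sec:end}

In terms of $K$ and $N$, the worst-case size of an exact multi-band counterpart is $\Theta(KN)$, while any fixed relative tolerance brings it down to $O(N)$ without admitting a non-robust solution.

The removal of the last logarithm in Theorem~\ref{th:upper} is an asymptotic result. For constraints of realistic length $n$, the construction is the system of Proposition~\ref{p:levels}, of size $O(\varepsilon^{-1}n\log n)$. It is smaller than the exact counterpart only when there are many bands, and we have not tested it computationally.

Two questions remain open. The best exponent of $1/\varepsilon$ lies between $1/6$ and $3$, and we have not determined it. Moreover, the instances of Theorem~\ref{th:exact} have $\Theta(K)$ uncertain coefficients per constraint. We do not know whether an exact counterpart of a single constraint still needs $\Omega(Kn)$ inequalities when $n$ is much larger than $K$.

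\end{document}
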